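# Computational Limits of Nonparanormal Graph Quilting

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical models of functional neuronal connectivity often have to be estimated from partially overlapping recordings, in which many pairs of neurons are never observed together. This is the Graph Quilting problem. For the unobserved pairs, likelihood-based methods return only a superset of the edges, a limitation usually attributed to non-identifiability. We show that a computational barrier remains when the graph is identifiable. We study nonparanormal models on $p$ nodes with maximum degree $d$, a large constant, whose nonzero partial correlations are positive, small and of comparable size. There is a family of two-block instances in which $O(\log p)$ samples determine the entire graph within this class. Yet, unless NP = RP, no polynomial-time method can guarantee on this family that its expected true positive rate on the unobserved pairs exceeds its expected false positive rate by $256/d$, even given the exact observed covariances. We then determine what efficient methods can achieve with two blocks. Suppose every unobserved edge lies within a fixed graph distance $r$ of the overlap, and the partial correlations are small enough. Unless NP = RP, the smallest superset that can be guaranteed in polynomial time has order $pd^{r+1}$, up to factors depending only on $r$. A rank-based screening rule attains this order with $O(\log p)$ samples. All lower bounds are worst-case.

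## 1 Introduction

Graphical models summarize the conditional dependence among many variables, and they are widely used to describe functional connectivity in calcium imaging data. A brain volume is often imaged in several sessions, each covering only part of the population. Pairs of neurons that share no session have no empirical correlation. Estimating the full graph from such data is the Graph Quilting problem of Vinci et al. (2019).

Vinci et al. proposed the maximum determinant method MAD$_{\mathrm{GQ}}$. Under a weak distortion condition, it recovers the edges between jointly observed pairs. Under further conditions, it flags the nodes that have unobserved edges and returns every unobserved pair of flagged nodes. This superset can have order $p^2$ pairs even when the graph has bounded degree. Chang et al. (2022) instead complete the covariance matrix under a low-rank assumption. Chang et al. (2023), our starting point, extend both methods to the nonparanormal model of Liu et al. (2009) and prove the superset guarantee for rank-based correlations.

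The reason given for settling for a superset is that the unobserved edges are not identifiable. Structural assumptions can change this. For example, Keret et al. (2026) show that local conditional independence relations can identify edges between variables that are never observed together, and they reconstruct the graph by integer programming. This raises a basic question: when the data do determine the graph, can an efficient method find it, or at least shrink the superset?

We answer this question for sparse, attractive, weakly dependent models. With complete data these models are learned by thresholding correlations, so any difficulty comes from the missing block. Our results assume NP ≠ RP and a large enough constant degree bound.

1. With two blocks, there are instances where exhaustive search recovers the whole graph from $O(\log p)$ samples, while no polynomial-time method can be guaranteed to do much better than chance on the unobserved pairs.
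2. What efficient methods can guarantee is governed by the graph distance $r$ from the unobserved edges to the overlap. For fixed $r$ and weak enough dependence, the optimal superset size with two blocks has order $pd^{r+1}$.
3. Even at $r=1$, exact recovery is hard, and so is deciding whether the graph is identifiable.

Hardness is known for several related problems: distinguishing Markov random fields with hidden nodes (Bogdanov et al., 2008), large-sample learning of Bayesian networks (Chickering et al., 2004), and low-rank matrix completion (Hardt et al., 2014). To our knowledge, no gap between statistical and computational performance has been proved for Graph Quilting. We use the walk-sum expansion of Malioutov et al. (2006) and the theorems of Valiant and Vazirani (1986) and Goldreich and Levin (1989). Encoding a witness so that weak prediction suffices to recover it is a known idea (Kumar and Sivakumar, 1999; Feige et al., 2000). Our screening rule adapts the correlation-decay screening of Bresler et al. (2008). The main new ingredient is a construction of block marginals whose compatible graphs correspond exactly to the solutions of a given constraint system.

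Section 2 defines the model class and two estimators. Section 3 states the results, Section 4 draws a consequence for imaging designs, and Section 5 discusses limitations. The construction and proofs are in the Appendix.

## 2 Graph Quilting for Attractive Models

### 2.1 Problem Set-up

A vector $X$ follows the nonparanormal distribution $\mathrm{NPN}_p(f,\Sigma)$ if $(f_1(X_1),\dots,f_p(X_p))\sim\mathcal N(0,\Sigma)$. Here the $f_j$ are strictly increasing and $\Sigma$ is a positive definite correlation matrix. Let $\Theta=\Sigma^{-1}$, and define the partial correlation matrix $P$ by
$$P_{ij}=-\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}\quad(i\ne j),\qquad P_{ii}=0.$$
The edge set $E$ is the support of $P$. Pairs are unordered, and $\|\cdot\|_\infty$ denotes the largest absolute entry.

**Definition 1.** Let $d\ge2$, $M\ge1$ and $0<\lambda\le 1/(16d^2M^3)$. The class $\mathcal M=\mathcal M(d,M,\lambda)$ consists of the correlation matrices whose graph has maximum degree at most $d$ and satisfies $\lambda/M\le P_{ij}\le M\lambda$ on every edge.

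The parameters $d,M,\lambda$ are known and do not depend on $p$. We observe $n$ independent samples from each of the blocks $V_1,\dots,V_K$, which cover $[p]$. Let $O$ be the set of pairs that share a block, including the diagonal, and let $O^c$ be its complement. Write $E_O=E\cap O$ and $E_{O^c}=E\cap O^c$. We call the edges in $E_{O^c}$ *hidden*. For two blocks we put
$$A=V_1\setminus V_2,\qquad B=V_2\setminus V_1,\qquad C=V_1\cap V_2,$$
so that $O^c$ consists of the pairs between $A$ and $B$.

### 2.2 Graph Quilting Methods

For each observed pair, compute Kendall's tau in one block containing it and set $\widehat\Sigma_{ij}=\sin(\pi\widehat\tau_{ij}/2)$. Hoeffding's inequality for U-statistics and a union bound give the following (Liu et al., 2012). There is an absolute constant $C_0$ such that, for $0<\varepsilon\le1$,
$$n\ge C_0\varepsilon^{-2}\log p\quad\Longrightarrow\quad \mathbb P\big(\|\widehat\Sigma_O-\Sigma_O\|_\infty\le\varepsilon\big)\ge1-1/p.\tag{1}$$

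The first method is a statistical benchmark.

> **Algorithm 1: Exhaustive Graph Quilting**
>
> 1. Fix a grid of mesh $\lambda^4/(12d)$ in $[\lambda/M,M\lambda]$.
> 2. Among the $\Sigma'\in\mathcal M$ whose nonzero partial correlations lie on the grid, find one minimizing $\|\Sigma'_O-\widehat\Sigma_O\|_\infty$.
> 3. Output its graph.

The second method runs in polynomial time. It looks for the hidden neighbors of a node through another node that is observed with both.

> **Algorithm 2: Anchored Screening** (input: an integer $r\ge1$)
>
> 1. Let $\widehat E_O$ contain the observed pairs $i\ne j$ with $\widehat\Sigma_{ij}\ge\lambda/(4M)$. Set $\tau=\frac1{16}(\lambda/M)^{r+1}$.
> 2. For each node $i$ and each block $V_k\not\ni i$, choose $u\in V_k$ with $iu\in O$ that maximizes $\widehat\Sigma_{iu}$, if such a node exists. Add to $\widehat E_{O^c}$ every pair $ij\in O^c$ with $j\in V_k$ and $\widehat\Sigma_{uj}\ge\tau$.
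> 3. Output $\widehat E_O\cup\widehat E_{O^c}$.

## 3 Edge Recovery in Polynomial Time

We use two assumptions.

**Assumption 1 (Sparse, weak, attractive dependence).** $\Sigma\in\mathcal M(d,M,\lambda)$.

For two blocks and small $\lambda$, this implies the weak distortion condition of Chang et al. (2023). Indeed, the population MAD$_{\mathrm{GQ}}$ matrix is the zero-padded sum $\Sigma_{V_1V_1}^{-1}+\Sigma_{V_2V_2}^{-1}-\Sigma_{CC}^{-1}$. Each of these inverses, like $\Theta$, has off-diagonal entries $-\Sigma_{ij}+O(\lambda^2)$. The distortion is therefore $O(\lambda^2)$, while edges have order $\lambda$. We do not impose their further conditions on Schur complements.

**Assumption 2 (Identifiability with a margin).** Every $\Sigma'\in\mathcal M$ with $\|\Sigma'_O-\Sigma_O\|_\infty\le\lambda^4$ has the same graph as $\Sigma$.

The margin does not shrink with $p$, so this assumption removes the statistical obstacle.

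Our lower bounds apply to randomized methods with *population access*. Such a method receives the blocks and the exact entries on $O$ of a rational covariance matrix with correlation matrix $\Sigma$. It can generate Gaussian samples for itself, rounded to polynomially many bits, with exponentially small error in total variation. The lower bounds therefore also cover estimators that use polynomially many samples.

For an estimate $\widehat E_{O^c}\subseteq O^c$, define
$$\mathrm{TPR}=\frac{|\widehat E_{O^c}\cap E|}{|E_{O^c}|},\qquad \mathrm{FPR}=\frac{|\widehat E_{O^c}\setminus E|}{|O^c\setminus E|},$$
for instances where both denominators are positive. The difference $\mathrm{TPR}-\mathrm{FPR}$ equals $1$ under exact recovery and has mean $0$ under random guessing.

**Theorem 1.** *Fix $d\ge256$ and $M\ge4$. There is $\lambda_0(d,M)>0$ such that the following hold for every fixed rational $\lambda\in(0,\lambda_0]$, for two-block instances satisfying Assumptions 1 and 2.*

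- ***Exact recovery by exhaustive search.*** *If $n\ge16C_0\lambda^{-8}\log p$, Algorithm 1 returns $E$ with probability at least $1-1/p$. Its search takes time $\exp(O(p\log p))$.*
- ***Near-chance performance of efficient methods.*** *Suppose a method with population access achieves*
$$\mathbb E[\mathrm{TPR}-\mathrm{FPR}]\ge 256/d\tag{2}$$
*on every such instance with $p$ large enough. If it runs in polynomial time, then NP = RP. If it runs in time $\exp(o(p/\log p))$, then the randomized exponential time hypothesis is false. Both conclusions hold even if (2) is required only when $|C|\ge0.99p$.*

The randomized exponential time hypothesis states that, for some $\epsilon>0$, 3-SAT on $\nu$ variables has no bounded-error algorithm running in time $O(2^{\epsilon\nu})$. Under it, exhaustive search is optimal up to logarithmic factors in the exponent, even for the modest goal (2).

The next result identifies the quantity that controls efficient recovery.

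**Definition 2.** An *anchor* of a hidden edge $ij$ is a node $u$ with $ui,uj\in O$. The *depth* of the edge is the smallest graph distance from an anchor to one of its endpoints.

With two blocks, the depth is the distance from the edge to the overlap $C$.

**Theorem 2.** *Fix an integer $r\ge1$.*

- ***An efficient superset.*** *Consider any $K$ blocks, suppose Assumption 1 holds, and let $n\ge1024\,C_0(M/\lambda)^{2r+2}\log p$. With probability at least $1-1/p$, Algorithm 2 returns $\widehat E_O=E_O$ and a set $\widehat E_{O^c}$ that contains every hidden edge of depth at most $r$ and satisfies*
$$|\widehat E_{O^c}|\le (K-1)\,p\,d^{\lfloor(1+\eta)(r+1)\rfloor},\qquad \eta=\frac{\log(8dM^2)}{\log(1/(dM\lambda))}.$$
- ***A matching lower bound.*** *Fix $d\ge64$, $M\ge4$ and a rational $\lambda\le\lambda_0(d,M)$. Consider two-block instances that satisfy Assumptions 1 and 2 and whose hidden edges all have depth at most $r$. Suppose a polynomial-time method with population access returns, with probability at least $1/2$ on every large enough such instance, a superset of $E_{O^c}$ of size at most*
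$$\tfrac1{32}\,p\,(d/16)^{r+1}.$$
*Then NP = RP.*

When $\lambda$ is small enough that $\eta(r+1)<1$, the upper bound for two blocks is $pd^{r+1}$. The two bounds then differ by a factor depending only on $r$. The upper bound does not use Assumption 2, whereas the lower bound allows it. Identifiability therefore does not improve the order of the best polynomial-time guarantee.

Three natural tasks remain hard even at the smallest possible depth.

**Theorem 3.** *Fix $d\ge64$, $M\ge4$ and a rational $\lambda\le\lambda_0(d,M)$. Consider population access to two-block instances that satisfy Assumption 1 and whose hidden edges all have depth one.*

- ***Exact recovery.*** *Unless NP = RP, no polynomial-time method recovers $E$ with probability at least $1/2$ whenever Assumption 2 holds.*
- ***The sharpest superset.*** *It is NP-hard to decide whether a given pair is an edge of some $\Sigma'\in\mathcal M$ with $\Sigma'_O=\Sigma_O$.*
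- ***Identifiability.*** *It is coNP-hard to decide whether Assumption 2 holds.*

All three theorems rest on one construction. We place a highly symmetric graph in $B$ and attach the nodes of $A$ to it. Moving the attachments by a symmetry changes the hidden edges but leaves both block marginals unchanged. We then couple the structure to the overlap so that each violated constraint creates one very weak edge, which takes the model out of $\mathcal M$. A rigidity argument shows that no other graph in $\mathcal M$ fits the data.

## 4 Choice of Overlap for Calcium Imaging

By Theorem 1, a large overlap gives no worst-case guarantee by itself, because the overlap may lie far from the hidden edges. By Theorem 2, an overlap spread through the graph does give one.

Suppose the graph is connected and fixed in advance, with $p\ge r+2$. Place each neuron independently in $C$ with probability $\rho$, and otherwise in $A$ or $B$. At least $r$ other nodes lie within distance $r$ of any edge. Hence, given that an edge is hidden, its depth exceeds $r$ with probability at most $(1-\rho)^r$. Under the conditions of the upper bound in Theorem 2, Algorithm 2 then returns $O(p)$ pairs with probability at least $1-1/p$. It misses any given hidden edge with probability at most $(1-\rho)^r+1/p$. Where the hardware allows it, this favors scattered shared neurons over a single shared layer.

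## 5 Discussion

Unless NP = RP, efficient Graph Quilting methods cannot always avoid large supersets, even when logarithmically many samples identify the graph within a class of attractive, weakly dependent models. For two blocks, fixed depth and weak enough dependence, we have determined the order of the unavoidable superset size and given a rank-based method that attains it.

The lower bounds use exact symmetries among the edge weights, and graphs chosen with knowledge of the blocks. They do not show hardness for independently drawn weights, or for a graph fixed before a random design. Identifiability is relative to $\mathcal M$, so competing models with negative partial correlations are not considered. Whether exact recovery is tractable under the random design of Section 4 is left open.

## Appendix A: Construction Details

Let $d\ge64$, and let $q=2^\kappa$ be the largest power of two with $8q\le d$. Then $q\ge8$ and $q>d/16$. Put $Q=\mathbb F_2^\kappa$.

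### A.1 Constraint systems

A *system* has variables $x_1,\dots,x_N\in Q$. Each constraint $c$ involves one or two variables, written $i\in c$, and has the form
$$\sum_{i\in c}h_{ci}(x_i)=1,\qquad h_{ci}:Q\to\{0,1\}.$$
Each variable occurs in at most $q$ constraints, at least one of which involves it alone. The index set $[N]$ is partitioned into intervals called *registers*.

The registers define a weighted graph $T$. Its vertices are the pairs $v=(I,y)$, where $I$ is a nonempty interval inside a register and $y\in Q^I$. The *level* of $v$ is $|I|$, and we write $(i,y)$ when $I=\{i\}$. There are two kinds of edges:

- A vertex of level at least two is joined, with weight $1$, to its two *restrictions*, obtained by deleting its first or its last symbol.
- For $y\ne y'$, the vertices $(i,y)$ and $(i,y')$ are joined with weight $\omega(y+y')$. Here $\omega$ is a fixed bijection from $Q$ to $\{1+j/q:0\le j<q\}$.

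For $x\in Q^N$, the translation $v\mapsto v+x=(I,y+x_I)$ is a weight-preserving automorphism of $T$. The number of vertices contributed by a register of length $D$ is
$$\sum_{j=0}^{D-1}(j+1)q^{D-j}\le q^D(1-1/q)^{-2}\le q^D(1+3/q).\tag{3}$$

A system also carries a list $\mathcal S$ of vertex sets of $T$, with repetitions allowed. Each set has at most $q$ elements, and each vertex lies in at most $q$ members of the list. We require that translation by any solution $x$ merely rearranges the list. The list is empty except in the proof of Theorem 2.

### A.2 Graphs and Gaussian laws

The nodes are as follows:

- $A$ contains $s_v$ for $v\in T$, $a_i$ for $i\in[N]$, and $e_S$ for $S\in\mathcal S$.
- $B$ contains $t_v$ for $v\in T$, and $b_{iy}$ for $i\in[N]$, $y\in Q$.
- $C$ contains a *constraint pair* $u_c,u'_c$ for each constraint $c$, and any number of isolated nodes.

Write $t_{iy}=t_{(i,y)}$ and $U_i=\{u_c,u'_c:c\ni i\}$. For $x\in Q^N$, let $G_x$ be the graph with the following weighted edges, and let $H^x$ be its weighted adjacency matrix.

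| Edge | Weight |
|---|---|
| $t_vt_{v'}$, for $vv'$ an edge of $T$ | as in $T$ |
| $b_{iy}t_{iy}$ | $1$ |
| $a_iu$ and $t_{iy}u$, for $u\in U_i$ | $1$ |
| $b_{iy}u_c$, for $c\ni i$ | $1$ |
| $b_{iy}u'_c$, for $c\ni i$ | $2+h_{ci}(y)$ |
| two nodes of some $U_i$, other than a constraint pair | $1$ |
| $s_vt_{v+x}$, $\;a_ib_{ix_i}$, and $e_St_{v+x}$ for $v\in S$ | $1$ |

The last row lists the hidden edges, and only that row depends on $x$. Their depth is at most the largest register length. Nodes of $C$ have degree at most $8q-2$ and all other nodes have degree at most $6q+1$, so the maximum degree is at most $d$.

Using the node names as real coordinates, set
$$\bar a_i=a_i-\lambda\sum_{c\ni i}(u_c+u'_c),\qquad \bar b_{iy}=b_{iy}-\lambda\sum_{c\ni i}\big(u_c+(2+h_{ci}(y))u'_c\big).$$
Let $\mathcal Q_*$ be the quadratic form of the principal submatrix of $I-\lambda H^0$ on the $t$-nodes and $C$. Define
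$$\begin{aligned}\mathcal Q_x={}&\mathcal Q_*+2\sum_c\beta_cu_cu'_c+\sum_{i,y}(\bar b_{iy}-\lambda t_{iy})^2+\sum_i(\bar a_i-\lambda\bar b_{ix_i})^2\\&+\sum_v(s_v-\lambda t_{v+x})^2+\sum_{S\in\mathcal S}\Big(e_S^2-2\lambda e_S\sum_{v\in S}t_{v+x}\Big),\end{aligned}\tag{4}$$
where
$$\beta_c=\lambda^3(1-\lambda)-\lambda^2\sum_{i\in c}\Big[(1-\lambda)(1-2\lambda)+\sum_{y\in Q}(2+h_{ci}(y))\Big].$$
Let $J^x$ be the symmetric matrix of $\mathcal Q_x$, and let $\Sigma^x$ be the correlation matrix of $(J^x)^{-1}$.

### A.3 Systems from formulas

Let $\varphi$ be a Boolean formula of size $|\varphi|$ in the variables $w\in\mathbb F_2^\nu$. Let $D\ge1$ and $L\ge0$, and let $F$ be a binary $\kappa D\times\nu$ matrix, so that $Fw\in Q^D$. Take a circuit with fan-in and fan-out at most two that computes $\varphi(w)$ and the bits of $Fw$ at distinct output gates. After padding with constant gates, its number of gates $N_0$ is a fixed constant multiple of $|\varphi|\kappa D$.

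Give each gate one variable, forming a register of length one. Its first bits store the gate's incoming values, or the input bit if it is an input gate. A unary constraint sets its unused bits to zero. At the gate computing $\varphi(w)$, this constraint also requires output $1$.

A wire equates two Boolean functions, say $h(x_i)=h'(x_j)$. This is the constraint $h(x_i)+(1-h'(x_j))=1$. Each gate variable thus occurs in at most five constraints.

Add $L$ *output registers* of length $D$. Equate the first bit by bit with $Fw$, and each later one with its predecessor. Give each of their variables the trivial unary constraint $h\equiv1$. Each then occurs in at most $2\kappa+1\le q$ constraints.

The solutions of this system correspond bijectively to the satisfying assignments $w$ of $\varphi$. In a solution, every output register holds $Fw$.

## Appendix B: Proofs

We first state the encoding theorem and two lemmas, then deduce the main results.

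**Theorem 4.** *For $d\ge64$ and $M\ge4$ there is $\lambda_0(d,M)>0$ such that, for $0<\lambda\le\lambda_0$ and every system, all matrices $J^x$ are positive definite and the following hold.*

*(a) If $x$ is a solution, then $\Sigma^x\in\mathcal M$, its graph is $G_x$, and $(J^x)^{-1}$ agrees with $(J^0)^{-1}$ on $O$.*

*(b) If $\Sigma'\in\mathcal M$ and $\|\Sigma'_O-\Sigma^0_O\|_\infty\le\lambda^4$, then the graph of $\Sigma'$ is $G_x$ for some solution $x$.*

The vector $0$ need not be a solution. By (a), the observed covariances can be computed in time polynomial in $p$, by inverting $J^0$, without knowing any solution. By (b), Assumption 2 holds when the solution is unique.

**Lemma 1.** *Suppose the partial correlation matrix of $\Sigma$ has absolute row sums at most $\gamma\le1/4$, and let $\Gamma=(I-P)^{-1}$. Then*
$$\Sigma_{ij}=\Gamma_{ij}/\sqrt{\Gamma_{ii}\Gamma_{jj}},\qquad \Theta_{ii}=\Gamma_{ii},\qquad|\Gamma_{ii}-1|\le\tfrac43\gamma^2.$$

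*(a) If $i,j$ are at graph distance at least $m\ge1$, then $|\Sigma_{ij}-(P^m)_{ij}|\le2\gamma^{m+1}$.*

*(b) Let $\Sigma\in\mathcal M$ and $\gamma=dM\lambda$. Nodes at distance $m\ge1$ satisfy $\frac12(\lambda/M)^m\le\Sigma_{ij}\le2\gamma^m$. For every edge $ij$ and node $u$, we have $\Sigma_{uj}\ge\frac{\lambda}{2M}\Sigma_{ui}$.*

**Lemma 2.** *Fix $w\in\mathbb F_2^\nu$. Suppose a randomized procedure maps a binary $\mu\times\nu$ matrix $F$ to a function $g:\mathbb F_2^\mu\to[0,1]$, whose average value we denote by $\bar g$. Suppose that $\mathbb E[g(Fw)-\bar g]\ge\epsilon>0$ for uniform $F$. Then, using a number of calls and an additional running time polynomial in $\nu$, $2^\mu$ and $1/\epsilon$, one can produce a list that contains $w$ with probability at least $1/2$.*

We also use the theorem of Valiant and Vazirani (1986). If a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable formula with probability at least $1/2$, then NP = RP.

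### Proof of Theorem 1

*Upper bound.* Round the nonzero entries of $P$ to the grid, obtaining $P'$. The absolute row sums of $P-P'$ are at most $\lambda^4/12$. Since $\Gamma-\Gamma'=\Gamma(P-P')\Gamma'$, the entries of $\Gamma$ change by at most $\frac{16}{9}\cdot\lambda^4/12$. Diagonal entries of $\Gamma$ and $\Gamma'$ are at least $1$, and off-diagonal entries are at most $1/3$. Normalizing therefore multiplies this error by at most $4/3$, so some grid model is within $\lambda^4/4$ of $\Sigma$.

On the event (1) with $\varepsilon=\lambda^4/4$, the minimizer is within $3\lambda^4/4$ of $\Sigma$ on $O$. By Assumption 2 it has graph $E$. There are $\exp(O(p\log p))$ grid models.

*Lower bound.* Let $\varphi$ have a unique satisfying assignment $w$. Use the system of Section A.3 with $L=1$, uniform $F$, and the least $D$ such that
$$2q(N_0+D)\le q^{D-1}.$$
Put $\Lambda=q^D$. Minimality gives $\Lambda=O(|\varphi|\log|\varphi|)$, and (3) gives
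$$\Lambda\le|A|\le|B|\le\Lambda(1+4/q).$$
Add isolated nodes until $|C|\ge0.99p$; we still have $p=O(\Lambda)$. By Theorem 4, the resulting instance satisfies both assumptions, and its input can be computed from $\varphi$ and $F$.

Run the method on this input. With $I$ the output register, define for $z\in Q^D$
$$R_z=\{s_{(I,y)}t_{(I,y+z)}:y\in Q^D\},\qquad g(z)=\frac{|\widehat E_{O^c}\cap R_z|}{|R_z|}.$$
The sets $R_z$ are disjoint and have size $\Lambda$. The set $R_{Fw}$ consists of edges, and the other sets contain no edges. There are exactly $|A|$ hidden edges, so
$$\mathrm{TPR}\le\frac{\Lambda g(Fw)+|A|-\Lambda}{|A|}\le g(Fw)+\frac4q.$$
There are at least $\Lambda^2\bar g-\Lambda$ false positives, so
$$\mathrm{FPR}\ge\frac{(\bar g-1/\Lambda)_+}{(1+4/q)^2}\ge\bar g-\frac9q.$$
Since $256/d>16/q$, condition (2) implies $\mathbb E[g(Fw)-\bar g]\ge3/q$.

Apply Lemma 2 with $2^\mu=\Lambda$, and test each listed assignment against $\varphi$. This finds $w$ with probability at least $1/2$, using polynomially many calls to the method. If the method runs in polynomial time, then NP = RP.

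For the second conclusion, take a uniquely satisfiable 3-CNF with $\nu$ variables and $O(\nu)$ clauses. Then $p=O(\nu\log\nu)$, so a method running in time $\exp(o(p/\log p))$ finds its solution in time $2^{o(\nu)}$.

For each $\epsilon>0$, the sparsification lemma (Impagliazzo et al., 2001) writes any 3-CNF as a disjunction of at most $2^{\epsilon\nu}$ 3-CNFs on the same variables, each with $O_\epsilon(\nu)$ clauses. It does so in time $2^{\epsilon\nu}\mathrm{poly}(\nu)$. If the original formula has at most one solution, so does each piece. Hence Unique 3-SAT has a randomized algorithm running in time $O(2^{\epsilon\nu})$ for every $\epsilon>0$. Calabro et al. (2008) proved that this implies the same for 3-SAT. ∎

### Proof of Theorem 2

*Upper bound.* Work on the event (1) with $\varepsilon=\tau/2$, and let $\gamma=dM\lambda$. By Lemma 1(b), edges have correlation at least $\lambda/(2M)$, and non-edges have correlation at most $2\gamma^2\le\lambda/(8M)$. Thus $\widehat E_O=E_O$.

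Let $ij$ be a hidden edge with an anchor $u_0$ within distance $r$ of $i$. Take a block $V_k$ containing $u_0$ and $j$. It does not contain $i$. The node $u$ chosen for $(i,k)$ satisfies
$$\Sigma_{iu}\ge\Sigma_{iu_0}-\tau\ge\tfrac14(\lambda/M)^r.$$
Lemma 1(b) gives $\Sigma_{uj}\ge2\tau$, so $ij$ is selected.

Conversely, any $j$ selected for $(i,k)$ has $j\ne u$ and $\Sigma_{uj}\ge\tau/2$. Its distance $m$ from $u$ therefore satisfies $2\gamma^m\ge\tau/2$, which gives
$$\gamma^{m-r-1}\ge\tfrac1{64}(dM^2)^{-(r+1)}\ge(8dM^2)^{-(r+1)}.$$
Hence $m\le(1+\eta)(r+1)$. At most $d^m$ other nodes lie within distance $m$ of a given node. Summing over at most $(K-1)p$ choices of $(i,k)$ proves the size bound.

*Lower bound.* Let $\varphi$ have a unique satisfying assignment $w$. Use Section A.3 with $D=r$, $L=qN_0$ and uniform $F$, and put $\Lambda=q^r$. Divide the output registers into groups of $q$. For each group $\mathcal B$ and each $y\in Q^r$, put $q$ copies of the set $\{(I,y):I\in\mathcal B\}$ in $\mathcal S$. A solution has the same value on all output registers, so translation by it rearranges this list, as required.

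There are $L\Lambda$ nodes $e_S$. Each variable accounts for at most $3q+1$ nodes of types $a$, $b$ and $C$. By (3) and $rq\le q^r$,
$$p\le2(1+3/q)L\Lambda+2qN_0+(3q+1)(Lr+N_0)+L\Lambda\le8L\Lambda.$$
All hidden edges have depth at most $r$, and both assumptions hold by Theorem 4.

Run the method, and replace its output by the empty set if it exceeds the stated size. For $z\in Q^r$, let
$$R_z=\{e_St_{(I,y+z)}:S\in\mathcal S,\ (I,y)\in S\},$$
and define $g$ as before. These $\Lambda$ sets are disjoint and each has size $qL\Lambda$, so
$$\bar g\le\frac{pq^{r+1}/32}{qL\Lambda^2}\le\frac14.$$
Since $R_{Fw}\subseteq E$, we have $g(Fw)=1$ with probability at least $1/2$. Thus $\mathbb E[g(Fw)-\bar g]\ge1/4$. Lemma 2 finds $w$ in randomized polynomial time, and NP = RP follows. ∎

### Proof of Theorem 3

Take $D=1$, $F=0$ and $L=0$ in Section A.3. All hidden edges then have depth one. The edges $a_ib_{ix_i}$ of $G_x$ reveal $x$. Exact recovery therefore solves uniquely satisfiable formulas, which proves the first claim.

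For an arbitrary formula $\varphi$, apply the construction to
$$\big(w_0\wedge\varphi(w)\big)\ \vee\ \big(\neg w_0\wedge[w=0]\big).$$
This formula is always satisfiable, so the instance satisfies Assumption 1. Let $i$ index the input gate of $w_0$, and let $y$ be the symbol encoding $w_0=1$. By Theorem 4, some compatible model has the edge $a_ib_{iy}$ if and only if $\varphi$ is satisfiable. Likewise, Assumption 2 holds if and only if $\varphi$ is unsatisfiable. ∎

### Proof of Theorem 4

Implicit constants depend only on $d$ and $M$, and $\lambda$ is small in terms of them.

**Part (a).** The coordinates in any one square of (4) are pairwise joined in $G_x$, except for constraint pairs. Thus $J^x$ is supported on the diagonal, the edges of $G_x$ and the constraint pairs. Expanding (4) gives, entrywise,
$$J^x=I-\lambda H^x+O(\lambda^2).\tag{5}$$
Hence $J^x$ is diagonally dominant and positive definite, and its partial correlation matrix is $\lambda H^x+O(\lambda^2)$.

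For $i\in c$, the coefficients of $u_c$ and $u'_c$ in $\bar a_i-\lambda\bar b_{ix_i}$ are $-\lambda(1-\lambda)$ and $-\lambda(1-2\lambda-\lambda h_{ci}(x_i))$. In $\bar b_{iy}-\lambda t_{iy}$ they are $-\lambda$ and $-\lambda(2+h_{ci}(y))$. Adding the products to $\beta_c$ gives
$$J^x_{u_cu'_c}=\lambda^3(1-\lambda)\Big(1-\sum_{i\in c}h_{ci}(x_i)\Big).\tag{6}$$
For a solution $x$, these entries vanish, so the graph is $G_x$. The weights of $G_x$ lie in $[1,3]$ and $M\ge4$, so $\Sigma^x\in\mathcal M$.

It remains to compare the block marginals of the densities proportional to $e^{-\mathcal Q_x/2}$ and $e^{-\mathcal Q_0/2}$. For fixed coordinates in $C$, the maps $a\mapsto\bar a$ and $b\mapsto\bar b$ are translations, so we may integrate in the barred coordinates.

The form $\mathcal Q_x$ is obtained from $\mathcal Q_0$ by substituting $t_{v+x}$ for $t_v$ and $\bar b_{i,y+x_i}$ for $\bar b_{iy}$. Here we use that $\mathcal Q_*$ is invariant under translations of $T$. This substitution permutes the coordinates in $B$, so integrating them out gives the same marginal on $A\cup C$.

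Now integrate out $A$ instead. Each $s_v$ and each $\bar a_i$ occurs in exactly one square, whose integral is a constant. Integrating out the $e_S$ replaces the last sum in (4) by
$$-\lambda^2\sum_{S\in\mathcal S}\Big(\sum_{v\in S}t_{v+x}\Big)^2.$$
Translation by $x$ rearranges $\mathcal S$, so this equals its value at $x=0$. The marginals on $B\cup C$ therefore agree as well.

**Part (b).** Write $H=H^0$, and let $P'$ and $G'$ be the partial correlation matrix and graph of $\Sigma'$. Let $G^+$ be $G_0$ with all constraint pairs added. Apply Lemma 1(a) to $\Sigma'$ and to $\Sigma^0$, and use (5). For $m\in\{1,2,3\}$ and an observed pair $ij$ at distance at least $m$ in both $G'$ and $G^+$, we obtain
$$(P'^m)_{ij}=\lambda^m(H^m)_{ij}+O(\lambda^{m+1}).\tag{7}$$
We repeatedly use that each entry of $P'$ is either zero or at least $\lambda/M$.

*Step 1: the observed edges agree.* Taking $m=1$ gives $P'_{ij}=\lambda H_{ij}+O(\lambda^2)$ on $O$. Thus $G'$ and $G_0$ agree on $O$. In particular, $G'$ has no edges inside $A$, and the nodes $s_v$ and $e_S$ have neighbors only in $B$.

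*Step 2: no $s$-node or $e$-node is adjacent to a $b$-node.* Let $\sigma$ be an $s$-node or an $e$-node, and let $u\in C$. Equation (7) with $m=2$ and Step 1 give
$$\sum_{j\in B}P'_{\sigma j}H_{ju}=\lambda\sum_{v\in T}H_{\sigma t_v}H_{t_vu}+O(\lambda^2).\tag{8}$$
Every $t$-node has equal weights to $u_c$ and $u'_c$. Subtracting (8) at $u_c$ from (8) at $u'_c$ therefore gives
$$\sum_{i\in c}\sum_{y\in Q}(1+h_{ci}(y))P'_{\sigma b_{iy}}=O(\lambda^2).$$
So all these entries of $P'$ vanish. Every variable occurs in some constraint, which proves the claim.

*Step 3: the $s$-nodes are matched to the $t$-nodes.* By (7) with $m=2$, two nodes of $A$ have a common neighbor in $G'$ exactly when they have one in $G_0$. Hence no $s_v$ shares a neighbor with another $s$-node or with an $a$-node.

No $s_v$ is isolated in $G'$. At level one this follows from (8) with $u\in U_i$, where $v=(i,y)$. At higher levels it follows from (7) with $m=3$ for $s_vs_{v'}$, where $v'$ is a restriction of $v$.

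The neighborhoods of the $s$-nodes are thus disjoint nonempty sets of $t$-nodes. There are equally many nodes of both types. So each $s_v$ has exactly one neighbor $t_{\pi(v)}$, and $\pi$ is a permutation. It also follows that no $a$-node is adjacent to a $t$-node.

*Step 4: $\pi$ is a translation.* Let $v=(i,y)$, and apply (8) to $s_v$ and $u_c$, where $c$ involves the variable $i$ alone. The only $t$-nodes adjacent to $u_c$ are the $t_{iy'}$. Hence $\pi(i,y)=(i,\pi_i(y))$ for some $\pi_i(y)\in Q$, and
$$P'_{s_vt_{\pi(v)}}=\lambda+O(\lambda^2)\qquad\text{for $v$ of level one}.\tag{9}$$
For any $v\ne v'$, equation (7) with $m=3$ gives
$$P'_{s_vt_{\pi(v)}}\,P'_{t_{\pi(v)}t_{\pi(v')}}\,P'_{t_{\pi(v')}s_{v'}}=\lambda^3H_{t_vt_{v'}}+O(\lambda^4).$$
Thus $\pi$ maps edges of $T$ to edges of $T$.

Put $x_i=\pi_i(0)$. Taking $v=(i,y)$ and $v'=(i,0)$ with $y\ne0$, and using (9), we get
$$\omega(\pi_i(y)+x_i)=\omega(y)+O(\lambda).$$
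Distinct values of $\omega$ differ by at least $1/q$, so $\pi_i(y)=y+x_i$.

Suppose now that $\pi(v)=v+x$ at all levels below $\ell$, where $\ell\ge2$, and let $v$ have level $\ell$. By injectivity, $\pi(v)$ has level at least $\ell$. It is adjacent to both restrictions of $v+x$, so it extends each of them by one symbol. This forces $\pi(v)=v+x$. By induction, the identity holds on all of $T$.

*Step 5: the remaining hidden edges agree with $G_x$.* By the first observation of Step 3, $e_S$ shares a neighbor with $s_v$ exactly when $v\in S$. Together with Step 2, this shows that its neighborhood is $\{t_{v+x}:v\in S\}$.

Next apply (7) with $m=3$ to $s_{(j,y)}$ and $a_i$. A walk of length three in $G'$ passes through $t_{j,y+x_j}$, and then through either $b_{j,y+x_j}$ or a node of $U_i\cap U_j$. By Step 1 and (9),
$$\lambda^3|U_i\cap U_j|+\lambda^2P'_{a_ib_{j,y+x_j}}=\lambda^3\Big(|U_i\cap U_j|+\mathbf 1\{(j,y)=(i,0)\}\Big)+O(\lambda^4).$$
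So the only hidden edge at $a_i$ is $a_ib_{ix_i}$, and its partial correlation is $\lambda+O(\lambda^2)$. Hence $G'=G_x$.

*Step 6: $x$ is a solution.* Let $\Theta^0=(\Sigma^0)^{-1}$ and $\Theta'=(\Sigma')^{-1}$. By Step 1, $\Theta'_{u_cu'_c}=0$. The identity $\Theta^0-\Theta'=\Theta^0(\Sigma'-\Sigma^0)\Theta'$ gives
$$\Theta^0_{u_cu'_c}=\sum_{j,l}\Theta^0_{u_cj}\,(\Sigma'-\Sigma^0)_{jl}\,\Theta'_{lu'_c}.\tag{10}$$
The variances under $J^0$ are $1+O(\lambda^2)$. By (6), the left side is therefore
$$\lambda^3\Big(1-\sum_{i\in c}h_{ci}(0)\Big)+O(\lambda^4).$$

The right side has $O(1)$ nonzero terms, and those with $jl\in O$ are $O(\lambda^4)$. In any other nonzero term, one of $j,l$ lies in $A$ and is adjacent to $u_c$ or $u'_c$, so it is an $a_i$ with $i\in c$. For such a term, Lemma 1(a) and Step 5 give
$$(\Sigma'-\Sigma^0)_{jl}=\lambda(H^x-H^0)_{jl}+O(\lambda^2).$$
The outer factors are $-\lambda H_{u_cj}+O(\lambda^2)$ and $-\lambda H_{lu'_c}+O(\lambda^2)$. Summing over both orders of the pairs $a_ib_{iy}$, the right side of (10) becomes
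$$\lambda^3\sum_{i\in c}\sum_{y\in Q}(3+h_{ci}(y))\big(\mathbf 1\{y=x_i\}-\mathbf 1\{y=0\}\big)+O(\lambda^4)=\lambda^3\sum_{i\in c}\big(h_{ci}(x_i)-h_{ci}(0)\big)+O(\lambda^4).$$
Comparing the two sides gives $\sum_{i\in c}h_{ci}(x_i)=1+O(\lambda)$. The sum is an integer, so it equals $1$. ∎

### Proof of Lemma 1

Write $\Theta=\Delta(I-P)\Delta$ with $\Delta=\mathrm{diag}(\sqrt{\Theta_{ii}})$. Inverting and using $\Sigma_{ii}=1$ gives the two identities. We have $\Gamma=\sum_{m\ge0}P^m$, the entries of $P^m$ are at most $\gamma^m$ in absolute value, and $P_{ii}=0$. Hence $|\Gamma_{ii}-1|\le\frac43\gamma^2\le\frac1{12}$.

If $i,j$ are at distance at least $m$, the terms of order below $m$ vanish. Therefore
$$|\Sigma_{ij}-(P^m)_{ij}|\le\tfrac43\gamma^{m+1}+\tfrac{16}{11}\gamma^2\cdot\tfrac43\gamma^m\le2\gamma^{m+1},$$
which proves (a).

In (b), all terms are nonnegative and $1\le\Gamma_{ii}\le13/12$. At distance $m$, we have $(\lambda/M)^m\le\Gamma_{ij}\le\frac43\gamma^m$, where the lower bound comes from one shortest path. Finally, $\Gamma=I+\Gamma P$ gives $\Gamma_{uj}\ge\Gamma_{ui}P_{ij}$. Normalizing proves both claims. ∎

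### Proof of Lemma 2

This is the usual reduction from several hard-core bits to one. The theorem of Goldreich and Levin (1989) states the following. Suppose a randomized predictor $\psi$ with values $\pm1$ satisfies $\mathbb E[\psi(\xi)(-1)^{\xi^\top w}]\ge\epsilon'$ for uniform $\xi\in\mathbb F_2^\nu$. Then, with $\mathrm{poly}(\nu,1/\epsilon')$ time and calls to $\psi$, one can produce a list containing $w$ with probability at least $1/2$.

Let $\widehat g(\alpha)=2^{-\mu}\sum_zg(z)(-1)^{\alpha^\top z}$, which lies in $[-1,1]$. Fourier inversion gives
$$g(Fw)-\bar g=\sum_{\alpha\ne0}\widehat g(\alpha)(-1)^{\alpha^\top Fw}.$$
Given $\xi$, draw $\alpha\ne0$ uniformly, and draw $F$ uniformly subject to $\alpha^\top F=\xi^\top$. Run the procedure on $F$, and let $\psi(\xi)$ be a random sign with mean $\widehat g(\alpha)$.

For uniform $\xi$, the matrix $F$ is uniform and independent of $\alpha$. Hence
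$$\mathbb E\big[\psi(\xi)(-1)^{\xi^\top w}\big]=\frac{\mathbb E[g(Fw)-\bar g]}{2^\mu-1}\ge\epsilon\,2^{-\mu},$$
and the theorem applies. ∎
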